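# A Short Analysis of Data Echoing and a Corrected Convergence Bound for Data Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

When data arrive more slowly than gradients can be computed, data echoing keeps the hardware busy by reusing the examples in memory. A recent paper states that, for smooth non-convex problems, the leading term in the convergence bound of stochastic data echoing does not depend on the loading probability. That theorem is false as stated, so it cannot be proved at full strength. We give a short proof of a corrected theorem with the same assumptions, step size and constants, in which the leading term is multiplied by an explicit factor $\kappa$. The original inequality follows whenever $\kappa\le 1$, and a quadratic example shows that $\kappa$ cannot be reduced by more than a factor of $16$. The proof applies the ordinary descent inequality to the iterate minus a multiple of its current gradient error. It needs no mixing times or delayed iterates, and it also covers data parallelism with infrequent averaging.

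## 1 Introduction

Accelerators often process a minibatch faster than the input pipeline can deliver the next one. *Data echoing* (Choi et al., 2019) spends the waiting time on further gradient steps with data already loaded. The paper *Sharper Analysis of Data Echoing and New Communication-Efficient Algorithm for Data Parallelism*, cited below as [DE], studies a version in which each of the $B$ examples in the batch is replaced with probability $p$ at every step.

Let $L$ be the smoothness constant, $\sigma$ the bound on gradient errors, and $\Delta$ the initial sub-optimality. For a horizon $T$ and a parameter $\tau$, put

$$
\begin{gathered}
C_0=16(\Delta+\sigma^2/L),\qquad C_1=(16+2048\tau^2L^2)\sigma^2,\qquad C_2=16L\sigma^2,\\
C_\eta=\min\Big(\frac1{256L\tau},\frac14\Big),\qquad s=\Big(\frac{C_0C_2}{T}\Big)^{1/2}.
\end{gathered}\tag{1}
$$

The main result of [DE], its Theorem 3.8, asserts that for some $\tau=O(1/p)$ the step size $\eta=\min(C_\eta,s)$ gives

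$$
G_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le \frac{C_0}{C_\eta T}+C_1s^2+C_2s. \tag{2}
$$

**Inequality (2) is false in general**, even for a scalar quadratic with two data points. We prove that under exactly the same hypotheses

$$
G_T\le \frac{C_0}{C_\eta T}+C_1s^2+\kappa\,C_2s,\qquad\text{where}\quad \kappa=\frac1{4pB}+\frac1{2C_2^2}. \tag{3}
$$

In particular, (2) holds as printed if $pB\ge1/2$ and $C_2\ge1$.

The difficulty in the analysis is that the gradient error $e_t$ is correlated with the iterate $x_t$. The approach of [DE] goes back $\tau$ steps, waits for the batch to mix, and controls everything that happens in between. We look forward instead. On average the error shrinks by a factor $1-q$ per step, where $q\approx p$, so its total future effect on the iterate is about $-(\eta/q)e_t$. We therefore follow the point

$$
y_t=x_t-\frac\eta q\,e_t .
$$

This point takes an ordinary stochastic gradient step with a small bias, which one application of smoothness handles.

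Our **contributions** are the following:

- We prove (3) from a one-step descent inequality. The only probabilistic input is the mean and variance of a single batch update.
- We obtain the corresponding correction of the data-parallel result, [DE, Theorem 4.2], from the same inequality.
- We show that both terms of $\kappa$ are necessary, and that no constant step size gives the claimed linear saving in data loads.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $[K]=\{1,\dots,K\}$. A function evaluated on a batch means its average over that batch. $\mathcal F_t$ is generated by the batches $\mathcal B_1,\dots,\mathcal B_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write $a\sim b$ if $a/b\to1$.

## 2 Related Work

Choi et al. (2019) introduced data echoing and evaluated it empirically. For convex problems, Agarwal et al. (2020) proved by a stability argument that echoing improves the curvature term and preserves the statistical term. Our conclusion about the statistical term agrees with theirs. The sampling model, the assumptions and both algorithms below are taken from [DE].

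**Markov-Chain Gradient Descent.** One line of analysis compares the iterate with a delayed copy and uses a mixing bound (Sun et al., 2018; Even, 2023). This is the route of [DE]. A second line uses the Poisson equation (Métivier & Priouret, 1984; Benveniste et al., 1990). The closest result of this kind is Theorem 2 of Karimi et al. (2019), which bounds the accumulated gradient–noise inner products by a separate decomposition lemma. Applied to echoing, the non-convex bounds of Even and of Karimi et al. have a leading term that grows with $1/p$. Neither states the compensating factor $1/B$ that is needed for (3).

Our correction $e_t/q$ is the solution of the Poisson equation for this chain. Absorbing such a correction into the iterate is a classical device of stochastic approximation (Kushner & Yin, 2003; see also Liang, 2010), and we do not claim it as new. What we observe is that for echoing the correction is a scalar multiple of the error itself. The whole finite-time analysis, including the dependence on $B$, then reduces to one descent step.

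Lower bounds showing that slow mixing hurts are due to Nagaraj et al. (2020) and Even (2023). Sarkar et al. (2026) use a quadratic driven by a two-state chain. Our example is of the same kind, with its leading constant computed so that it can be compared with (2).

**Local Gradient Descent.** Following the average of the local models and bounding their spread is the standard approach to local SGD (Stich, 2019). Huynh et al. (2025) treat non-convex local SGD with general Markovian data. Their Local SGD bound contains a noise term that does not decrease with the step size, so it does not imply Theorem 4.2 below.

## 3 Stochastic Data Echoing and a One-Step Analysis

### 3.1 Preliminaries of the Sampling Chain

The dataset consists of examples $\xi_1,\dots,\xi_N$ with $N\ge2$, and a batch has $B$ slots. In a *refresh*, each slot independently keeps its example with probability $1-p$ and otherwise loads one of the other $N-1$ examples uniformly. Here $0<p\le1$. Set

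$$
q=\frac{pN}{N-1},\qquad\text{so that}\qquad p\le q\le 2p\quad\text{and}\quad|1-q|\le1 .
$$

**Lemma 3.1** (One Refresh). *Let vectors $v(\xi_j)$ satisfy $\sum_j v(\xi_j)=0$ and $\|v(\xi_j)\|\le\sigma$. If $\mathcal B'$ is a refresh of a fixed batch $\mathcal B$, then*

$$
v(\mathcal B')=(1-q)\,v(\mathcal B)+m,\qquad \mathbb E\,m=0,\qquad \mathbb E\|m\|^2\le 2q\sigma^2/B .
$$

*Proof.* A slot holding $z$ moves to each other example with probability $q/N$. The increment of $v$ in that slot therefore has mean $\frac qN\sum_j(v(\xi_j)-v(z))=-q\,v(z)$. Its second moment is

$$
\frac qN\sum_j\|v(\xi_j)-v(z)\|^2=\frac qN\sum_j\big(\|v(\xi_j)\|^2+\|v(z)\|^2\big)\le2q\sigma^2 .
$$

Averaging over the $B$ independent slots gives the claim. $\square$

### 3.2 The Stochastic Data Echoing Algorithm

The objective is $f(x)=\frac1N\sum_{j=1}^N f(x;\xi_j)$ on $\mathbb R^d$. As in the theorems of [DE], $\eta$ and $p$ are constant during a run.

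> **Algorithm 1** (Stochastic data echoing, [DE]). Start from a point $x_1$ and any batch $\mathcal B_1$. For $t=1,\dots,T$, set $x_{t+1}=x_t-\eta\nabla f(x_t;\mathcal B_t)$ and refresh $\mathcal B_t$ to obtain $\mathcal B_{t+1}$.

### 3.3 Theoretical Analysis of Algorithm 1

We use the three assumptions of [DE], with $L,\sigma>0$.

**Assumption 3.2.** Each $\nabla f(\cdot\,;\xi_j)$ is $L$-Lipschitz.

**Assumption 3.3.** $f^*=\inf f$ is finite. We write $\Delta=f(x_1)-f^*$.

**Assumption 3.4.** The error $e(x;\xi_j)=\nabla f(x;\xi_j)-\nabla f(x)$ has norm at most $\sigma$ for all $x$ and $j$.

The errors sum to zero over the dataset and are $2L$-Lipschitz in $x$. Define

$$
g_t=\nabla f(x_t),\qquad e_t=e(x_t;\mathcal B_t),\qquad y_t=x_t-\frac\eta q e_t,\qquad \theta=\frac{L\eta}p .
$$

The next lemma allows a perturbation $r_t$, which is needed only in Section 4. For Algorithm 1, take $r_t=0$ and $\delta=0$. The proofs of the lemma and of the theorem are in Appendix A.

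**Lemma 3.5** (Corrected Descent Lemma). *Under Assumptions 3.2–3.4, suppose that $x_{t+1}=x_t-\eta(g_t+e_t+r_t)$, where $r_t$ is $\mathcal F_t$-measurable and $\|r_t\|\le\delta\le\sigma$. If $0<\theta\le1/8$, then*

$$
\mathbb E_t f(y_{t+1})\le f(y_t)-\frac\eta4\|g_t\|^2+\frac{L\eta^2\sigma^2}{pB}+\frac\eta2\big(78\theta^2\sigma^2+3\delta^2\big).
$$

Summing over $t$ gives the convergence theorem.

**Theorem 3.6.** *Under Assumptions 3.2–3.4, for all $B,T\ge1$ and $0<\eta\le p/(8L)$, Algorithm 1 satisfies*

$$
G_T\le\frac{C_0}{2\eta T}+\frac{C_2\eta}{4pB}+\frac{156L^2\sigma^2\eta^2}{p^2}. \tag{4}
$$

*For every $\tau\ge1/p$, the step size $\eta=\min(C_\eta,s)$ gives (3). In particular, it gives (2) whenever $\kappa\le1$.*

*Remark 3.7.* The term $1/(2C_2^2)$ in $\kappa$ disappears with a better step size. Once $T$ is large enough for $\eta=(2pBC_0/(C_2T))^{1/2}$ to be admissible, (4) gives

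$$
G_T\le\Big(\frac{C_0C_2}{2\,pBT}\Big)^{1/2}+\frac{20LC_0B}{pT}. \tag{5}
$$

The leading term depends on $p$, $B$ and $T$ only through $pBT$, the expected number of examples loaded by the refreshes.

## 4 Communication-Efficient Data Echoing for Data Parallelism

Now split the slots evenly among $K$ nodes, so that node $k$ holds the part $\mathcal B_t^{(k)}$ of $\mathcal B_t$.

> **Algorithm 2** (Echoing with infrequent averaging, [DE]). All nodes start from $x_1$. At step $t$, node $k$ sets $x^{(k)}_{t+1}=x^{(k)}_t-\eta\nabla f(x^{(k)}_t;\mathcal B^{(k)}_t)$ and refreshes its slots. At times chosen independently of the batches, all the $x_{t+1}^{(k)}$ are then replaced by their average.

### 4.1 Theoretical Analysis of Algorithm 2

**Assumption 4.1.** At most $I$ local steps separate consecutive averagings, where initialization counts as an averaging.

In [DE] the averaging times come from coin flips, subject to this assumption. Our proof applies to any independent schedule that satisfies it. For Algorithm 2 we write $x_t=\frac1K\sum_kx_t^{(k)}$ and define $G_T$ with this average.

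**Theorem 4.2.** *Under Assumptions 3.2–3.4 and 4.1, for all $T\ge1$ and $0<\eta\le\min\big(\frac p{8L},\frac1{4LI}\big)$, Algorithm 2 satisfies*

$$
G_T\le\frac{C_0}{2\eta T}+\frac{C_2\eta}{4pB}+L^2\sigma^2\eta^2\Big(\frac{156}{p^2}+54(I-1)^2\Big). \tag{6}
$$

*Let $\tau\ge1/p$, and replace $C_1$ and $C_\eta$ in (1) by the constants of* [DE, Theorem 4.2],

$$
C_1=\big(32+2048\tau^2L^2+256L^2(I-1)^2\tau\big)\sigma^2,\qquad C_\eta=\min\Big(\frac1{256L\tau},\frac1{4LI},\frac14\Big).
$$

*Then $\eta=\min(C_\eta,s)$ gives (3), and hence (2) whenever $\kappa\le1$.*

In (6) the costs of echoing and of local steps are additive. If $I\le1/p$, infrequent averaging changes only the numerical constant in the last term of (4). This confirms the conclusion of [DE] that the nodes need to communicate only about as often as a slot is reloaded.

## 5 An Exactly Solvable Example

Fix $L,\sigma>0$, $B\ge1$, $0<p\le1/2$ and an even $N$. On the real line, let

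$$
f(x;\xi_j)=\frac L2x^2+(-1)^j\sigma x,\qquad x_1=\frac{\sqrt2\,\sigma}L, \tag{7}
$$

and fill $\mathcal B_1$ with independent uniform examples. Assumptions 3.2–3.4 hold with $\Delta=\sigma^2/L$. All sample gradients are affine with the same slope, so the average iterate of Algorithm 2 follows Algorithm 1 exactly. This section therefore applies to both algorithms.

**Proposition 5.1.** *Run example (7) for $T$ steps with a constant step size $\eta=\eta(T)>0$, and let $T\to\infty$.*

*(a) If $\eta\to0$ and $\eta T\to\infty$, then*

$$
G_T\sim\frac\Delta{\eta T}+\frac{(2-q)L\sigma^2\eta}{2qB}.
$$

*(b) For every choice of $\eta(T)$, we have $\liminf\sqrt{pBT}\;G_T\ge\sqrt{L\Delta\sigma^2}$.*

The proof is in Appendix B.

**The factor $\kappa$ is necessary.** Let $\tau=o(T^{1/4})$, and keep $I$ fixed. This covers every constant $\tau$, as well as the logarithmically growing value used in the proof in [DE]. For large $T$ the prescribed step size is $\eta=s$, and the right side of (2) is $(1+o(1))C_2s$. Using $C_0=32\Delta$, $1/(sT)=s/(C_0C_2)$ and $q\le2p\le1$, part (a) gives

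$$
\lim_{T\to\infty}\frac{G_T}{C_2s}=\frac1{32C_2^2}+\frac{2-q}{32qB}\ \ge\ \frac\kappa{16}.
$$

Thus the factor in (3) cannot be replaced by anything below $\kappa/16$, and (2) fails on this example whenever $\kappa>16$. For a concrete case, take $N=2$, $B=L=\sigma=1$ and $p=1/100$. The limit exceeds $99/32$, so for all large $T$ the left side of (2) is more than three times the right side.

Part (b) matches the leading term of (5) within a factor of $16$. As $\epsilon\to0$, reaching $G_T\le\epsilon$ takes order $L\Delta\sigma^2/\epsilon^2$ expected loads for every fixed $p\le1/2$. The claimed saving by a factor $p$ therefore does not hold.

**Where the original proof fails.** Each term of $\kappa$ corresponds to one step in the appendix of [DE].

1. Its inequality (21) gains $\frac12\|\mathbb E[\nabla f(x_{t-\tau};\mathcal B_t)]\|^2$, with the expectation conditional on time $t-\tau$. The next estimate loses $\frac12\|\nabla f(x_{t-\tau};\mathcal B_t)\|^2$. These are cancelled in its (22), although in expectation they differ by half the conditional variance.
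2. The last step of its Theorem A.5 replaces $C_0/(\eta T)$ by $C_0/(C_\eta T)$, although $\eta\le C_\eta$.

## 6 Conclusion

Subtracting $(\eta/q)e_t$ from the iterate reduces the analysis of stochastic data echoing to one descent inequality, on one node or on many. The resulting bound contains the inequality of [DE] when $\kappa\le1$ and corrects it, optimally up to an absolute constant, in general. Our results concern constant step sizes and loading probabilities. They do not bear on the experiments with decaying schedules in [DE].

## References

- [DE] *Sharper Analysis of Data Echoing and New Communication-Efficient Algorithm for Data Parallelism.* Manuscript.
- N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang. Stochastic optimization with laggard data pipelines. NeurIPS, 2020. arXiv:2010.13639.
- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.
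- D. Choi, A. Passos, C. Shallue, G. Dahl. Faster neural network training with data echoing. arXiv:1907.05550, 2019.
- M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023. arXiv:2302.14428.
- T.-K. Huynh, M. Egan, G. Neglia, J.-M. Gorce. Streaming federated learning with Markovian data. NeurIPS, 2025. arXiv:2503.18807.
- B. Karimi, B. Miasojedow, E. Moulines, H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. COLT, 2019. arXiv:1902.00629.
- H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.
- F. Liang. Trajectory averaging for stochastic approximation MCMC algorithms. *Annals of Statistics*, 2010.
- M. Métivier, P. Priouret. Applications of a Kushner and Clark lemma to general classes of stochastic algorithms. *IEEE Transactions on Information Theory*, 1984.
- D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. NeurIPS, 2020.
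- D. Sarkar, A. Chakrabartty, V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.
- S. Stich. Local SGD converges fast and communicates little. ICLR, 2019.
- T. Sun, Y. Sun, W. Yin. On Markov chain gradient descent. NeurIPS, 2018.

## A Proof of the Convergence Theorems

The only outside fact we use is the standard consequence of Assumption 3.2,

$$
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2. \tag{8}
$$

### A.1 The Data-Parallel Setting

The averaging times are independent of the batches, so we condition on them and treat them as fixed.

**Lemma A.1** (Local Drift). *If $\eta\le1/(4LI)$, the average iterate satisfies $x_{t+1}=x_t-\eta(g_t+e_t+r_t)$, where $r_t$ is $\mathcal F_t$-measurable and $\|r_t\|\le\delta:=3L\eta(I-1)\sigma\le\sigma$.*

*Proof.* Let $R_t=\max_{j,k}\|x_t^{(j)}-x_t^{(k)}\|$. An averaging resets it to zero. A local step increases it by at most $\eta(LR_t+2\sigma)$, which is at most $3\eta\sigma$ as long as $LR_t\le\sigma$. Every iterate lies at most $I-1$ local steps after an averaging, so induction gives $LR_t\le\delta\le\sigma$.

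Averaging does not change $x_t$, so the recursion holds with

$$
r_t=\frac1K\sum_k\big(\nabla f(x_t^{(k)};\mathcal B_t^{(k)})-\nabla f(x_t;\mathcal B_t^{(k)})\big),\qquad\|r_t\|\le LR_t\le\delta.\qquad\square
$$

**Proof of Lemma 3.5.** The point $x_{t+1}$ is $\mathcal F_t$-measurable. Conditionally on $\mathcal F_t$, Lemma 3.1 with $v=e(x_{t+1};\cdot)$ gives

$$
e_{t+1}=(1-q)\,e(x_{t+1};\mathcal B_t)+m,\qquad\mathbb E_t m=0,\qquad\mathbb E_t\|m\|^2\le2q\sigma^2/B .
$$

Substituting this into $y_{t+1}-y_t=-\eta(g_t+e_t+r_t)-\frac\eta q(e_{t+1}-e_t)$ yields

$$
y_{t+1}=y_t-\eta u-\frac\eta q m,\qquad u=g_t+r_t+\frac{1-q}q\big(e(x_{t+1};\mathcal B_t)-e(x_t;\mathcal B_t)\big).
$$

Both $u$ and $h=\nabla f(y_t)$ are $\mathcal F_t$-measurable. By (8), $L\eta\le1$ and $q\ge p$,

$$
\begin{aligned}
\mathbb E_tf(y_{t+1})&\le f(y_t)-\eta\langle h,u\rangle+\frac\eta2\|u\|^2+\frac{L\eta^2\sigma^2}{pB}\\
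&=f(y_t)-\frac\eta2\big(\|h\|^2-\|h-u\|^2\big)+\frac{L\eta^2\sigma^2}{pB}.
\end{aligned}\tag{9}
$$

It remains to compare $h$ and $u$ with $g_t$. Since $\|y_t-x_t\|\le\eta\sigma/p$ and $\|x_{t+1}-x_t\|\le\eta(\|g_t\|+2\sigma)$, the Lipschitz bounds give

$$
\|h-g_t\|\le\theta\sigma,\qquad\|u-g_t\|\le\delta+2\theta(\|g_t\|+2\sigma).
$$

Young's inequality $\|g_t\|^2\le\frac43\|h\|^2+4\|h-g_t\|^2$ and the bound $\|h-u\|\le2\theta\|g_t\|+5\theta\sigma+\delta$ now give

$$
\|h\|^2\ge\tfrac34\|g_t\|^2-3\theta^2\sigma^2,\qquad\|h-u\|^2\le12\theta^2\|g_t\|^2+75\theta^2\sigma^2+3\delta^2 .
$$

Insert these into (9) and use $12\theta^2\le\frac14$. $\square$

**Proof of Theorem 4.2.** Let $v=y_1-x_1$, so that $L\|v\|\le\sigma$. Adding (8) at $x_1$ for $v$ and for $-v$ gives $f(y_1)+f^*\le2f(x_1)+L\|v\|^2$. Hence

$$
f(y_1)-f^*\le2\Delta+\sigma^2/L\le C_0/8 .
$$

By Lemma A.1, Lemma 3.5 applies. Take expectations, sum over $t\le T$, use $f(y_{T+1})\ge f^*$, and multiply by $4/(\eta T)$:

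$$
G_T\le\frac{C_0}{2\eta T}+\frac{4L\eta\sigma^2}{pB}+156\,\theta^2\sigma^2+6\delta^2 .
$$

This is (6).

Now let $\tau\ge1/p$ and $\eta=\min(C_\eta,s)$. This step size is admissible, and the last term of (6) is at most $C_1s^2$. Since $1/\eta\le1/C_\eta+1/s$ and $C_0/(sT)=s/C_2$, the other two terms sum to at most

$$
\frac{C_0}{2C_\eta T}+\frac s{2C_2}+\frac{C_2s}{4pB}\le\frac{C_0}{C_\eta T}+\kappa\,C_2s .
$$

This proves (3). $\square$

### A.2 The Single-Node Setting

**Proof of Theorem 3.6.** Use the preceding proof with $r_t=0$ and $\delta=0$. Lemma A.1 is not needed, and (6) becomes (4). For $\eta\le s$ and $\tau\ge1/p$, the last term of (4) is at most $C_1s^2$ with $C_1$ as in (1), so (3) follows in the same way. $\square$

## B Proof of Proposition 5.1

Put $a=L\eta$. In example (7) the error does not depend on $x$. The slots remain independent and uniform, so $\mathbb Ee_t=0$ and $\mathbb Ee_t^2=\sigma^2/B$ for all $t$. The update rule and Lemma 3.1 give

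$$
g_{t+1}=(1-a)g_t-ae_t,\qquad e_{t+1}=(1-q)e_t+m_{t+1},\qquad\mathbb E_tm_{t+1}=0, \tag{10}
$$

with $g_1^2=2L\Delta$. Squaring the second recursion shows that $\mathbb Em_{t+1}^2=q(2-q)\sigma^2/B$.

**(a)** For large $T$ we have $a<q$. Let $c=a/(q-a)$ and $w_t=g_t-ce_t$. Since $a+c(1-q)=c(1-a)$, (10) becomes $w_{t+1}=(1-a)w_t-c\,m_{t+1}$. Therefore

$$
\mathbb Ew_t^2=W+(1-a)^{2(t-1)}\big(\mathbb Ew_1^2-W\big),\qquad W=\frac{c^2q(2-q)\sigma^2}{a(2-a)B}\sim\frac{a(2-q)\sigma^2}{2qB}.
$$

As $a\to0$ and $aT\to\infty$, we have $\mathbb Ew_1^2-W\to2L\Delta$ and $\sum_{t\le T}(1-a)^{2(t-1)}\sim1/(2a)$. Thus

$$
\frac1T\sum_{t=1}^T\mathbb Ew_t^2=W+(1+o(1))\frac\Delta{\eta T}.
$$

Finally, $|g_t-w_t|\le c\sigma=O(a)=o(\sqrt W)$ uniformly in $t$. By the triangle inequality for root mean squares, $G_T$ has the same asymptotics.

**(b)** It suffices to consider a subsequence of horizons along which $\sqrt T\,G_T$ is bounded, so that $G_T\to0$. Taking root mean squares over $t<T$ in $ae_t=(1-a)g_t-g_{t+1}$ gives

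$$
a\sigma/\sqrt B\le(2+a)\sqrt{2G_T},
$$

which forces $a\to0$. Once $a<1$, the identity $\mathbb Eg_t=(1-a)^{t-1}g_1$ gives $G_T\ge2L\Delta(1-a)^{2T}$, which forces $aT\to\infty$.

Part (a) therefore applies along the subsequence. Since $(2-q)/(2q)\ge1/(4p)$, the arithmetic–geometric mean inequality gives

$$
G_T\ge(1-o(1))\Big(\frac\Delta{\eta T}+\frac{L\sigma^2\eta}{4pB}\Big)\ge(1-o(1))\Big(\frac{L\Delta\sigma^2}{pBT}\Big)^{1/2}.\qquad\square
$$
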